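\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Completeness for semidefinite feasibility and bit complexity of fixed order moment/SOS relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\fix}{fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
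\newcommand{\bool}{\bm{\beta}}
\newcommand{\primal}{\mathrm{P}}
\newcommand{\dual}{\mathrm{D}}
\newcommand{\SDF}{\textup{\textsc{Sdf}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\di}{\mathrm{d}}

\begin{document}
\maketitle

\begin{abstract}
We study the cost, in the Turing model, of solving a moment/sum-of-squares (SOS) relaxation of fixed order. For every fixed order $t\geq2$, deciding whether the relaxation of a 3-CNF formula is feasible is polynomial time equivalent to exact semidefinite feasibility (\SDF). So is deciding whether the Lov\'asz theta number of a graph is at least a given integer. We also construct 6-CNF formulas with $O(n^9)$ clauses that have SOS refutations of degree six, while every rational refutation written with products of literals, whatever its degree, takes $2^{\Omega(n)}$ bits.

We then consider feasible generalized moment problems over compact real varieties, given by a real radical ideal and a ball constraint. At a fixed order $t\geq2$, the value of the relaxation can be approximated in polynomial time if the variables are Boolean, the equations form a Gr\"obner basis, and the prescribed moments lie in the relative interior of the moment cone. If any one of these three conditions is removed, the problem is equivalent to \SDF. The main tool is an encoding of real quadratic equations by clauses, using bijections between sets of noninteger size.
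\end{abstract}

\section{Introduction, notation, and problem statement}

Let $\p$ and $\g$ be finite subsets of $\R[x]=\R[x_1,\dots,x_n]$, and suppose that
\[
X=\{x\in\R^n\mid p(x)=0\text{ for }p\in\p,\ g(x)\geq0\text{ for }g\in\g\}
\]
is compact. For polynomials $f,h_1,\dots,h_m$ and $b\in\R^m$, the generalized moment problem (GMP) is
\begin{equation}\label{eq:gmp}\tag{GMP-P}
\inf\Big\{\int f\,\di\mu\ :\ \int h_i\,\di\mu=b_i,\ i=1,\dots,m,\ \mu\in\mathcal M_+(X)\Big\},
\end{equation}
where $\mathcal M_+(X)$ denotes the finite nonnegative measures on $X$. Let $K$ be the cone of all $b$ for which \eqref{eq:gmp} is feasible.

Write $\R[x]_d$ for the polynomials of degree at most $d$, and $\langle\p\rangle_d$ for the span of the multiples of elements of $\p$ that lie in $\R[x]_d$. Let $\QM_{2t}(\g)$ be the convex cone generated by the polynomials $q^2$ and $gq^2$, $g\in\g$, of degree at most $2t$. The moment/SOS hierarchy \cite{Las01,Las08} replaces \eqref{eq:gmp}, at order $t$, by the dual pair of semidefinite programs
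\begin{align}
\primal_t&=\inf\big\{L(f)\ :\ L(h_i)=b_i,\ \ L\geq0\text{ on }\QM_{2t}(\g)+\langle\p\rangle_{2t}\big\},\label{eq:rel}\tag{P-rel}\\
\dual_t&=\sup\Big\{\sum_ib_i\lambda_i\ :\ f-\sum_i\lambda_ih_i\in\QM_{2t}(\g)+\langle\p\rangle_{2t}\Big\}.\label{eq:str}\tag{D-str}
\end{align}
Here $L$ ranges over the linear functionals on $\R[x]_{2t}$. For fixed $t$, both programs have polynomial size.

\begin{assumption}\label{hyp:main}
The data are rational and have degree at most $2t$. The ideal generated by $\p$ is real radical, that is, it contains every polynomial vanishing on its real zero set. We have $\g=\{R-\|x\|^2\}$, and this polynomial is positive on that zero set. Finally, $h_1\equiv1$, $b_1>0$ and $b\in K$.
\end{assumption}

Under this assumption $\primal_t=\dual_t$; see \cite{Tac22}. We consider three further conditions.
\begin{itemize}
\item[(B)] $\p$ contains the Boolean equations $\bool=\{x_i^2-x_i\mid i=1,\dots,n\}$.
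\item[(G)] $\p$ is a Gr\"obner basis for the graded lexicographic order.
\item[(R)] $b\in\relint(K)$.
\end{itemize}
Halaseh, Magron and Skomra \cite{HMS26} proved that (G) and (R) make \eqref{eq:str} attain its value, and make \eqref{eq:rel} strictly feasible after reduction modulo the ideal. One of their motivations is that semidefinite solvers depend on these properties. This raises the question we address: \emph{when can a relaxation of fixed order be solved in polynomial time?}

We measure difficulty against the exact semidefinite feasibility problem.
\begin{quote}
\SDF: given symmetric integer matrices $A_0,\dots,A_r$, decide whether $A_0+\sum_iy_iA_i\succeq0$ for some $y\in\R^r$.
\end{quote}
To our knowledge, it is open whether \SDF{} is in P, or even in NP; see \cite{Ram97,PK97}. It is at least as hard as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit \cite{TV08}, and hence as comparing sums of square roots \cite{ABKM09}.

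\subsection{Contributions}

Our first two results concern propositional formulas. A $w$-CNF formula $\Phi$ is a conjunction of clauses with at most $w$ literals each. We identify literals with the polynomials $x_i$ and $1-x_i$. For a clause $C$, let $p_C$ be the product of literals that equals $1$ exactly when $C$ is violated, and put $\p_\Phi=\bool\cup\{p_C\mid C\in\Phi\}$.

A \emph{pseudo-expectation of order $t$} for a set $\p$ is a linear functional $L$ on $\R[x]_{2t}$ that has $L(1)=1$, is nonnegative on squares, and vanishes on $\langle\p\rangle_{2t}$. A \emph{refutation} of $\Phi$ is an identity
\begin{equation}\label{eq:refutation}
-1=\sum_l\lambda_lq_l^2+\sum_{p\in\p_\Phi}k_p\,p,\qquad\lambda_l>0,\quad q_l,k_p\in\R[x].
\end{equation}
It has \emph{degree $d$} if each summand has degree at most $d$. There is a pseudo-expectation of order $t$ for $\p_\Phi$ if and only if $\Phi$ has no refutation of degree $2t$.

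\begin{theorem}\label{th:cnf}
Fix $t\geq2$. Deciding whether a 3-CNF formula has a pseudo-expectation of order $t$ is equivalent to \SDF{} under polynomial time many-one reductions.
\end{theorem}

The second result is an unconditional lower bound. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. The \emph{bit size} of a rational refutation is its total length when the $\lambda_l$ are written as binary fractions and each $q_l$ and $k_p$ as a list of \emph{terms}. A term is a binary fraction times a product of literals. In particular, the usual monomial representation is allowed.

\begin{theorem}\label{th:bits}
One can construct, in time polynomial in $n$, formulas $\Phi_n$ and $\Psi_n$ with $O(n^9)$ clauses such that the following hold for all large $n$.
\begin{enumerate}[(i)]
\item $\Phi_n$ is a 3-CNF formula with a rational refutation of degree $4$. Every refutation of $\Phi_n$ of degree $2n$ satisfies $\sum_l\lambda_l\|q_l\|_1^2+\sum_p\|k_p\|_1\geq2^{2^{n-1}}$.
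\item $\Psi_n$ is a 6-CNF formula with a rational refutation of degree $6$. Every rational refutation of $\Psi_n$, of any degree, has bit size at least $(4/3)^n$.
\end{enumerate}
\end{theorem}

We return to the GMP. The \emph{approximation problem at order $t$} takes an instance satisfying Assumption \ref{hyp:main} and a rational $\varepsilon>0$, written in binary, and asks for a rational number within $\varepsilon$ of $\primal_t$. All assumptions on the instance are promises, which the algorithm need not check.

\begin{theorem}\label{th:gmp}
Fix $t\geq2$, and consider instances satisfying Assumption \ref{hyp:main}.
\begin{enumerate}[(i)]
\item Under \textup{(B)}, \textup{(G)} and \textup{(R)}, the approximation problem is solvable in polynomial time.
\item Under only two of these conditions, whichever two, it is equivalent to \SDF{} under polynomial time Turing reductions. It is already \SDF-hard to distinguish $\primal_t=-1$ from $\primal_t\geq-1/2$.
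\end{enumerate}
\end{theorem}

Even when all three conditions hold, the exact value remains hard. For a graph $\Gamma$, let $\p_\Gamma$ consist of $\bool$ and the products $x_ux_v$ over the edges $uv$. Let $\vartheta_t(\Gamma)$ be the maximum of $L(\sum_vx_v)$ over the pseudo-expectations of order $t$ for $\p_\Gamma$. Then $\vartheta_1$ is the Lov\'asz theta number \cite{Lov79,GLS88}.

\begin{theorem}\label{th:theta}
Fix $t\geq1$. Given a graph $\Gamma$ and an integer $e$, deciding whether $\vartheta_t(\Gamma)\geq e$ is equivalent to \SDF{} under polynomial time many-one reductions.
\end{theorem}

\paragraph{Significance of the results}
It is often said that SOS proofs of fixed degree can be found in polynomial time. O'Donnell \cite{ODo17} observed that this does not follow from the ellipsoid method. Theorem \ref{th:bits} shows that, already for CNF formulas, such proofs may be too long to write out. Theorem \ref{th:cnf} shows that their existence can be decided in polynomial time if and only if \SDF{} is in P. By Theorem \ref{th:gmp}, the same equivalence holds for approximating the value under all the hypotheses of \cite{HMS26}. We do not prove that \SDF{} lies outside P.

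\subsection{Related works and methodology}

\paragraph{Large certificates}
O'Donnell \cite{ODo17} gave a bounded quadratic system whose degree two certificates need exponentially many bits. Raghavendra and Weitz \cite{RW17} obtained an example over Boolean variables that resists higher degrees. Hakoniemi \cite{Hak21} extended this to refutations, and separated monomial size from bit size. The axioms of these Boolean examples are equations in many variables. To our knowledge, no example made of clauses was known, and neither were the completeness statements of Theorems \ref{th:cnf} and \ref{th:theta}. An analogue for linear programming is due to Pr\r{u}\v{s}a and Werner \cite{PW19}, who showed that several standard linear relaxations are as hard as general linear programs.

\paragraph{Sufficient conditions for tractability}
Criteria for polynomial time solvability appear in \cite{RW17}, in the work of Gribling, Polak and Slot \cite{GPS23}, and in that of Bortolotti, Mastrolilli and Vargas \cite{BMV25}. Mastrolilli \cite{Mas26} treats Boolean domains through their truncated vanishing ideals. Theorem \ref{th:gmp}(i) follows the same lines, and we claim no novelty for it when $m=1$. The additional point is that (R) becomes quantitative on a Boolean domain.

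\paragraph{Sets of noninteger size}
Grigoriev \cite{Gri01a} showed that low degree SOS reasoning cannot exclude a noninteger value for a long sum of Boolean variables. Following \cite{RW17}, we use such sums to represent real numbers. The difficulty is to express an equation between them by short clauses without revealing that they are integers. We do so by asserting that there is a bijection between two sets.

Pseudo-expectations for matchings go back to \cite{Gri01b}, and Potechin \cite{Pot19} gave a general method for symmetric problems. Our sets overlap and include Cartesian products, so their elements cannot be permuted independently. We therefore construct a square root of the moment matrix of a random bijection of real size (Lemma \ref{le:sqrt}). This lets us attach many bijections to one pseudo-expectation. The square root comes from interpolating the representation theory of symmetric groups, an idea familiar from the work of Deligne \cite{Del07}.

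\subsection{Paper guide}
Section \ref{sec:normal} gives two normal forms for \SDF. Section \ref{sec:encoding} translates real equations into clauses. Theorems \ref{th:cnf} and \ref{th:bits} are proved in Section \ref{sec:formulas}, and Theorem \ref{th:gmp} in Section \ref{sec:gmp}. Section \ref{sec:apps} treats theta numbers, spheres, and sets with nonempty interior, and Section \ref{sec:conclusion} lists open questions. Appendix \ref{ap:sqrt} proves Lemma \ref{le:sqrt}.

\section{Normal forms and an example}\label{sec:normal}

\paragraph{Boolean equations}
Repeatedly replacing $x_i^2$ by $x_i$ shows that a polynomial in $\R[x]_d$ vanishing on the cube $\{0,1\}^n$ belongs to $\langle\bool\rangle_d$. We use this freely.

For monomials $u,u'$ of degree at most $t$, the polynomials $2\pm2uu'$ and $(u\pm u')^2+(1-u)^2+(1-u')^2$ agree on the cube. Hence $1$ is an interior point of the cone $\QM_{2t}(\emptyset)+\langle\p_\Phi\rangle_{2t}$. If $-1$ is not in this cone, then some nonzero functional is nonnegative on it, and this functional is positive at $1$. This proves the alternative between pseudo-expectations and refutations stated in the introduction.

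\paragraph{A homogeneous form}
We use the following consequence of the bounds of Porkolab and Khachiyan \cite{PK97}. There is a polynomial $\pi$ such that every feasible instance of \SDF{} of bit size $\ell$ has a solution with
\begin{equation}\label{eq:PK}
\|y\|_1\leq2^{2^{\pi(\ell)}}.
\end{equation}

\begin{lemma}\label{le:homog}
From an instance of \SDF{} one can compute, in polynomial time, symmetric integer matrices $B_1,\dots,B_d$ of some size $\nu$, and an integer $q$ in unary, with the following properties.
\begin{enumerate}[(i)]
\item If the instance is feasible, then some $Y\succeq0$ has $\Tr Y=1$ and $\langle B_j,Y\rangle=0$ for all $j$.
\item Otherwise, $\max_j|\langle B_j,Y\rangle|\geq2^{-2^q}\Tr Y$ for all $Y\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q_0=\pi(\ell)\geq1$. Take variables $y_i$ and $s_0,\dots,s_{q_0}$, and put $a=2s_0$. Let $\mathcal L$ be the linear space of block diagonal matrices with blocks
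\[
s_{q_0}A_0+\sum_iy_iA_i,\qquad a\pm y_i,\qquad a-s_{j+1},\qquad
\begin{pmatrix}a&s_j\\s_j&s_{j+1}\end{pmatrix}\quad(0\leq j<q_0).
\]
Consider a positive semidefinite element of $\mathcal L$. If $a=0$, then all variables vanish. If $a>0$, then $s_{q_0}>0$, and $y/s_{q_0}$ solves the instance. Conversely, a solution $y^*$ satisfying \eqref{eq:PK} gives such an element with $a=1$, on setting $s_j=2^{-2^j}$ and $y=s_{q_0}y^*$. So the instance is feasible exactly when $\mathcal L$ contains a nonzero positive semidefinite matrix.

Compute an integer basis $B_1,\dots,B_d$ of $\mathcal L^\perp$. Then (i) holds. If the instance is infeasible, then $\mathcal L^\perp$ contains a positive definite matrix, by separation. Thus $\sum_jz_jB_j\succeq I$ is feasible. By \eqref{eq:PK}, it has a solution with $\|z\|_1\leq2^{2^q}$, where $q$ is the value of $\pi$ at the bit size of this system. Now $\Tr Y\leq\sum_jz_j\langle B_j,Y\rangle$ gives (ii).
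\end{proof}

\paragraph{Small coefficients}
A \emph{quadratic system} is a list $F=(F_1,\dots,F_J)$ of polynomials of degree at most two in $\Z[\theta_1,\dots,\theta_v]$, in which every variable occurs. Its \emph{weight} is $W=\max_j\|F_j\|_1$. A \emph{pseudo-solution} of $F$ is a linear functional $\Lambda$ on $\R[\theta]_2$ that is nonnegative on squares and has $\Lambda(1)=1$ and $\Lambda(F_j)=0$ for all $j$.

\begin{lemma}\label{le:small}
From an instance of \SDF{} one can compute, in polynomial time, a quadratic system of polynomially bounded weight. The system has a solution in $[-1,1]^v$ if the instance is feasible, and has no pseudo-solution otherwise.
\end{lemma}
\begin{proof}
Write the matrices of Lemma \ref{le:homog} as $B_j=\sum_{l=0}^{l_0-1}2^lB_{j,l}$, where each $B_{j,l}$ is symmetric with entries in $\{0,\pm1\}$. The variables are the entries of a $\nu\times\nu$ matrix $U$, together with scalars $\theta_{j,l}$. The equations are $\Tr(UU^T)=1$ and
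\[
\theta_{j,0}=0,\qquad2\nu\,\theta_{j,l+1}=\nu\,\theta_{j,l}+\langle B_{j,l},UU^T\rangle\quad(0\leq l<l_0),\qquad\theta_{j,l_0}=0.
\]
With $\theta_{j,0}=0$, the recurrences, multiplied by $2^l$, add up to $\nu2^{l_0}\theta_{j,l_0}=\langle B_j,UU^T\rangle$.

In the feasible case, choose $U$ with $UU^T=Y$. Since $|\langle B_{j,l},Y\rangle|\leq\nu$, the recurrences keep every $\theta_{j,l}$ in $[-1,1]$. Conversely, a pseudo-solution gives a matrix $Y=\Lambda(UU^T)\succeq0$ of trace one that is orthogonal to every $B_j$.
\end{proof}

Repeated squaring, as in \cite{ODo17,RW17,Hak21}, gives a system that is only just infeasible.

\begin{example}\label{ex:squaring}
Consider the $n+2$ polynomials
\[
2\theta_0-1,\qquad\theta_{i+1}-\theta_i^2\quad(0\leq i<n),\qquad\theta_n.
\]
At the point with coordinates $a_i=2^{-2^i}$, each has absolute value at most $2^{-2^n}$. On the other hand,
\[
\theta_{i+1}-a_{i+1}=2a_i(\theta_i-a_i)+(\theta_i-a_i)^2+(\theta_{i+1}-\theta_i^2).
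\]
By induction, $\theta_n-a_n$ is a positive rational combination of the squares $(\theta_i-a_i)^2$ plus a rational linear combination of the equations. Subtracting $\theta_n$ and dividing by $a_n$ expresses $-1$ in the same form. In particular, there is no pseudo-solution.
\end{example}

\section{From real equations to clauses}\label{sec:encoding}

In this section we fix a quadratic system $F$ of weight $W$ and an integer $N\geq1$. We set $M=37WN^2$.

\subsection{The formula}

For $a=1,\dots,v$, introduce Boolean variables $x_{a,1},\dots,x_{a,4N}$, and put
\[
s_a=\sum_{l=1}^{4N}x_{a,l},\qquad\Theta_a=\frac{s_a-2N}{N}.
\]
Then $N^2F_j(\Theta)$ is an integer polynomial in $s=(s_1,\dots,s_v)$. Separate its positive and negative coefficients, and add $N$ to both parts. This gives
\[
N^2F_j(\Theta)=H_j(s)-H'_j(s),
\]
where $H_j$ and $H_j'$ have degree at most two, nonnegative integer coefficients, and constant terms at least $N$. Expand them as
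\[
H_j(s)=\sum_{i\in\mathcal I_j}u_i,\qquad H'_j(s)=\sum_{i\in\mathcal I'_j}u_i.
\]
Each $u_i$ is a monomial in $x$ of degree at most two, possibly $1$. Monomials may repeat, and all the index sets are disjoint. Since $\|N\Theta_a\|_1=6N$, each index set has at most $36WN^2+N\leq M$ elements.

For each $j$, form the complete bipartite graph with \emph{rows} $\mathcal I_j$ and \emph{columns} $\mathcal I_j'$, and give each edge $e$ a Boolean variable $y_e$. We require the selected edges to match the rows having $u_i=1$ with the columns having $u_i=1$. To state this locally, list the edges at each vertex $i$ as $e_1,\dots,e_{d_i}$ and introduce Boolean variables $z_{i,1},\dots,z_{i,d_i}$. With the convention $z_{i,0}=0$, the \emph{local equations} at $i$ are the polynomials
\begin{equation}\label{eq:local}
z_{i,l}-z_{i,l-1}-y_{e_l}\quad(1\leq l\leq d_i),\qquad u_i-z_{i,d_i}.
\end{equation}

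Each local equation $E$ involves at most three variables. For a Boolean assignment $\alpha$ to these variables, let $\one_\alpha$ be the product of literals that indicates $\alpha$. The formula $\Phi(F,N)$ has one clause $C$, with $p_C=\one_\alpha$, for each pair $(E,\alpha)$ such that $E(\alpha)\neq0$. It is a 3-CNF formula with $O(JM^2)$ clauses.

\begin{lemma}\label{le:sound}
Each $F_j(\Theta)$ is a rational linear combination of local equations. It is also a rational linear combination of the polynomials $p_C$ plus an element of $\langle\bool\rangle_3$.
\end{lemma}
\begin{proof}
The polynomials \eqref{eq:local} add up to $u_i-\sum_{e\ni i}y_e$. Sum this over $\mathcal I_j$ and subtract the sum over $\mathcal I'_j$. The edge variables cancel, leaving $N^2F_j(\Theta)$. For the second statement, note that $E-\sum_\alpha E(\alpha)\one_\alpha$ has degree at most three and vanishes on the cube.
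\end{proof}

\subsection{Bijections of real size}\label{ssec:kernels}

Fix $k\geq1$. Call a matching \emph{small} if it has at most $k$ edges. A \emph{kernel} is a real function $a(S,S')$ of two small matchings in the complete bipartite graph with countably many rows and columns, which is invariant under permutations of the rows and of the columns. Kernels form a finite dimensional space. By invariance, they can be evaluated on small matchings of any bipartite graph.

Let $a,a'$ be kernels, and suppose that $S\cup S'$ covers $o$ rows and $o'$ columns. Choose $l$ further rows and $l'$ further columns. Let $\gamma_{l,l'}$ be the sum of $a(S,T)a'(T,S')$ over the small matchings $T$ whose vertices outside $S\cup S'$ are exactly the chosen ones. It does not depend on the choice. For real $\rho,\rho'$, define
\begin{equation}\label{eq:star}
(a*_{\rho,\rho'}a')(S,S')=\sum_{l,l'=0}^k\gamma_{l,l'}\binom{\rho-o}{l}\binom{\rho'-o'}{l'}.
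\end{equation}
This is a polynomial of degree at most $2k$ in $(\rho,\rho')$. If $\rho,\rho'$ are integers and $S,S'$ lie in a complete bipartite graph with $\rho$ rows and $\rho'$ columns, then
\begin{equation}\label{eq:count}
(a*_{\rho,\rho'}a')(S,S')=\sum_Ta(S,T)a'(T,S'),
\end{equation}
where $T$ runs over the small matchings of that graph.

Write $(\rho)_l=\rho(\rho-1)\cdots(\rho-l+1)$. For real $\rho\geq2k$, let
\[
\kappa_\rho(S,S')=\begin{cases}1/(\rho)_{|S\cup S'|}&\text{if $S\cup S'$ is a matching},\\0&\text{otherwise}.\end{cases}
\]
When $\rho$ is an integer, this is the probability that a uniformly random bijection between two sets of size $\rho$ contains $S$ and $S'$. The next lemma is proved in Appendix \ref{ap:sqrt}.

\begin{lemma}\label{le:sqrt}
For every real $\rho\geq2k$ there is a symmetric kernel $c$ such that $c*_{\rho,\rho}c=\kappa_\rho$ and $|c|\leq1$.
\end{lemma}

For this kernel, and for $8k\leq\rho,\rho'\leq M$, we have the entrywise bounds
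\begin{equation}\label{eq:perturb}
|c*_{\rho,\rho'}c|\leq M^{6k},\qquad|c*_{\rho,\rho'}c-\kappa_\rho|\leq M^{6k}|\rho-\rho'|.
\end{equation}
Indeed, \eqref{eq:star} has $(k+1)^2\leq M^{2k}$ summands. The matchings contributing to $\gamma_{l,l'}$ lie in a graph with at most $3k$ rows and $3k$ columns, so $|\gamma_{l,l'}|\leq(9k^2+1)^k\leq M^{2k}$. Each binomial coefficient, and its derivative in the upper argument, is at most $M^k$ in absolute value.

\subsection{Existence of a pseudo-expectation}

\begin{proposition}\label{pr:complete}
Let $t\geq2$ and $N\geq4(t+1)(J+1)$. Given $\theta\in[-1,1]^v$, put
\[
\varepsilon=\max_j|F_j(\theta)|,\qquad\delta=M^{8(t+1)J}\varepsilon.
\]
There is a linear functional $L$ on $\R[x,y,z]_{2t}$ with $L(1)=1$ such that
\begin{enumerate}[(a)]
\item $L(P)=0$ whenever $P$ vanishes on the cube;
\item $|L(p_CP)|\leq\delta\|P\|_1$ for every clause $C$ of $\Phi(F,N)$, whenever $\deg(p_CP)\leq2t$;
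\item $L(P^2)\geq-\delta\|P\|_1^2$ whenever $\deg P\leq t$.
\end{enumerate}
In particular, if $F(\theta)=0$, then $L$ is a pseudo-expectation of order $t$ for $\Phi(F,N)$.
\end{proposition}

\begin{proof}
Put $k=t+1$, so that $N\geq4k(J+1)\geq8k$. We define $L$ in degree $2k$ and restrict it at the end.

\emph{Step 1: the variables $x$.}
Let $r_a=N(2+\theta_a)\in[N,3N]$. For a monomial $x^\omega$ that involves $l_a$ distinct variables from the $a$th block, set
\[
L_0(x^\omega)=\prod_{a=1}^v\frac{(r_a)_{l_a}}{(4N)_{l_a}}.
\]
Then $L_0(P)$ depends only on the values of $P$ on the cube, and $L_0(x^\omega)\in[0,1]$ when $|\omega|\leq N$. The identity
\[
(l-r)\frac{(r)_l}{(4N)_l}+(4N-l)\frac{(r)_{l+1}}{(4N)_{l+1}}=0\qquad(l<4N)
\]
gives $L_0((s_a-r_a)P)=0$ for $\deg P<4N$. Hence, for any polynomial $\phi$,
\begin{equation}\label{eq:subst}
L_0(\phi(s)P)=\phi(r)L_0(P)\qquad\text{if }\deg\phi+\deg P\leq4N.
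\end{equation}

Grigoriev's theorem \cite{Gri01a} concerns the functional $\prod_{i\in S}x_i\mapsto(r)_{|S|}/(n)_{|S|}$ on functions on $\{0,1\}^n$. It states that this functional is nonnegative on the squares of polynomials of degree at most $l$, provided that $l\leq n/2$ and $l-1<r<n-l+1$. Apply it to each block with $n=4N$ and $l=N$. A Kronecker product of positive semidefinite matrices is positive semidefinite, so
\begin{equation}\label{eq:grig}
L_0(P^2)\geq0\qquad\text{if }\deg P\leq N.
\end{equation}

\emph{Step 2: the variables $y$ and $z$.}
Put $\rho_j=H_j(r)$ and $\rho'_j=H'_j(r)$. These numbers lie in $[N,M]$, and $|\rho_j-\rho'_j|\leq N^2\varepsilon$. For a set $S$ of edges, let $w_S$ be the product of the $u_i$ over the vertices covered by $S$, so that $\deg w_S\leq4|S|$. For a tuple $\bS=(S_1,\dots,S_J)$, with $S_j$ in the $j$th graph, put $w_\bS=\prod_jw_{S_j}$.

Consider a monomial $x^\omega y^\beta$ of degree at most $2k$, and let $\bS$ be the support of $\beta$. If every $S_j$ is a matching, define
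\begin{equation}\label{eq:defL}
L(x^\omega y^\beta)=\frac{L_0(x^\omega w_\bS)}{\prod_j(\rho_j)_{|S_j|}}.
\end{equation}
Otherwise define $L(x^\omega y^\beta)=0$. Extend $L$ to polynomials involving $z$ by substituting
\begin{equation}\label{eq:prefix}
z_{i,l}=y_{e_1}+\dots+y_{e_l}.
\end{equation}
This does not increase degrees, and it multiplies $\|P\|_1$ by at most $M^{\deg P}$.

By construction, $L$ vanishes on the multiples of $x_{a,l}^2-x_{a,l}$, of $y_e^2-y_e$, and of $y_ey_{e'}$ for distinct edges sharing a vertex. Under \eqref{eq:prefix}, the polynomial $z_{i,l}^2-z_{i,l}$ becomes a linear combination of polynomials of the last two kinds. This proves (a), up to degree $2k$.

\emph{Step 3: the clauses.}
Let $i$ be a vertex of the $j$th graph. We claim that
\begin{equation}\label{eq:vertex}
\Big|L\Big(\big(u_i-\sum_{e\ni i}y_e\big)Q\Big)\Big|\leq N^2\varepsilon\|Q\|_1\qquad\text{for }Q\in\R[x,y]_{2t}.
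\end{equation}
It suffices to treat $Q=x^\omega y^\beta$ whose support $\bS$ consists of matchings.

If $S_j$ covers $i$, then the only edge that contributes is the edge of $S_j$ at $i$. Since $u_iw_\bS=w_\bS$ on the cube, the left side of \eqref{eq:vertex} is zero.

Suppose that $i$ is an uncovered row. The contributing edges join $i$ to the uncovered columns $i'$. On the cube, $w_\bS\sum_{i'}u_{i'}=w_\bS(H'_j(s)-|S_j|)$. So \eqref{eq:subst} and \eqref{eq:defL} give
\[
L\Big(Q\sum_{e\ni i}y_e\Big)=\frac{\rho'_j-|S_j|}{\rho_j-|S_j|}\,L(u_iQ).
\]
As $|L(u_iQ)|\leq1$ and $\rho_j-|S_j|\geq1$, this proves \eqref{eq:vertex}. For an uncovered column the same computation applies, and the fraction equals $1$.

Now let $p_C=\one_\alpha$ come from a local equation $E$. By (a) in degree $2k$,
\[
E(\alpha)L(\one_\alpha P)=L(E\one_\alpha P),
\]
and $E(\alpha)$ is a nonzero integer. Under \eqref{eq:prefix}, $E$ becomes either zero or $u_i-\sum_{e\ni i}y_e$. Since $\|\one_\alpha\|_1\leq8$, we obtain $|L(p_CP)|\leq8M^{2t}N^2\varepsilon\|P\|_1\leq\delta\|P\|_1$. This is (b).

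\emph{Step 4: the squares.}
Let $\deg P\leq t$. Apply \eqref{eq:prefix}, delete the monomials whose support in $y$ is not a tuple of matchings, and lower the positive exponents of $y$ to one. This leaves $L(P^2)$ unchanged. The result has the form $\sum_\bS P_\bS(x)\prod_{e\in\bS}y_e$, where
\[
\deg(P_\bS w_\bS)\leq4k,\qquad\sum_\bS\|P_\bS\|_1\leq M^t\|P\|_1.
\]
Put $G_{\bS,\bS'}=P_\bS P_{\bS'}w_\bS w_{\bS'}$. By \eqref{eq:defL},
\begin{equation}\label{eq:LP2}
L(P^2)=\sum_{\bS,\bS'}L_0(G_{\bS,\bS'})\prod_j\kappa_{\rho_j}(S_j,S'_j).
\end{equation}

Let $c_j$ be the kernel of Lemma \ref{le:sqrt} for $\rho_j$. For each tuple $\bT=(T_1,\dots,T_J)$ of small matchings, define
\[
Q_\bT=w_\bT\sum_\bS P_\bS w_\bS\prod_jc_j(S_j,T_j)\ \in\ \R[x].
\]
Its degree is at most $4kJ+4k\leq N$. We claim that, on the cube,
\begin{equation}\label{eq:key}
\sum_\bT Q_\bT^2=\sum_{\bS,\bS'}G_{\bS,\bS'}\prod_j\big(c_j*_{H_j(s),H'_j(s)}c_j\big)(S_j,S'_j).
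\end{equation}
Fix a Boolean point $x$, and call a vertex $i$ active if $u_i(x)=1$. The $j$th graph has $H_j(s)$ active rows and $H'_j(s)$ active columns. Moreover, $w_T(x)$ equals $1$ if $T$ uses only active vertices, and $0$ otherwise. Thus \eqref{eq:key} follows by expanding the squares and applying \eqref{eq:count} to the active part of each graph.

Each summand on the right of \eqref{eq:key} has degree at most $8k+4kJ\leq2N$. Applying $L_0$, and using \eqref{eq:subst} and \eqref{eq:grig}, we get
\begin{equation}\label{eq:positive}
0\leq\sum_{\bS,\bS'}L_0(G_{\bS,\bS'})\prod_j\big(c_j*_{\rho_j,\rho'_j}c_j\big)(S_j,S'_j).
\end{equation}
If $\varepsilon=0$, the right side is exactly \eqref{eq:LP2}. In general, \eqref{eq:perturb} shows that the products in \eqref{eq:LP2} and \eqref{eq:positive} differ by at most $JM^{6kJ}N^2\varepsilon$. Also $|L_0(G_{\bS,\bS'})|\leq\|P_\bS\|_1\|P_{\bS'}\|_1$, because $\deg G_{\bS,\bS'}\leq8k\leq N$. Since $J\leq M$ and $N^2\leq M$,
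\[
L(P^2)\geq-JM^{6kJ+2t}N^2\varepsilon\|P\|_1^2\geq-\delta\|P\|_1^2.\qedhere
\]
\end{proof}

\section{Complexity of relaxations 1: formulas}\label{sec:formulas}

\begin{theorem*}[Repetition of Theorem \ref{th:cnf}]
Fix $t\geq2$. Deciding whether a 3-CNF formula has a pseudo-expectation of order $t$ is equivalent to \SDF{} under polynomial time many-one reductions.
\end{theorem*}
\begin{proof}
The conditions defining a pseudo-expectation form an instance of \SDF{} of polynomial size.

Conversely, given an instance of \SDF, take $F$ from Lemma \ref{le:small} and $N=4(t+1)(J+1)$. The weight of $F$ is polynomially bounded, so $\Phi(F,N)$ can be written down in polynomial time. If the instance is feasible, Proposition \ref{pr:complete} gives a pseudo-expectation of order $t$. If $L$ is any pseudo-expectation of order at least two, then $\Lambda(P)=L(P(\Theta))$ is a pseudo-solution of $F$ by Lemma \ref{le:sound}. The instance is then feasible.
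\end{proof}

\begin{theorem*}[Repetition of Theorem \ref{th:bits}]
One can construct, in time polynomial in $n$, formulas $\Phi_n$ and $\Psi_n$ with $O(n^9)$ clauses such that the following hold for all large $n$.
\begin{enumerate}[(i)]
\item $\Phi_n$ is a 3-CNF formula with a rational refutation of degree $4$. Every refutation of $\Phi_n$ of degree $2n$ satisfies $\sum_l\lambda_l\|q_l\|_1^2+\sum_p\|k_p\|_1\geq2^{2^{n-1}}$.
\item $\Psi_n$ is a 6-CNF formula with a rational refutation of degree $6$. Every rational refutation of $\Psi_n$, of any degree, has bit size at least $(4/3)^n$.
\end{enumerate}
\end{theorem*}
\begin{proof}
\textit{(i)} Let $F$ be the system of Example \ref{ex:squaring}, let $N=4(n+1)(n+3)$, and put $\Phi_n=\Phi(F,N)$. Here $J=n+2$ and $M=O(n^4)$, so there are $O(n^9)$ clauses. Substitute $\Theta$ in the expression for $-1$ found in that example, and apply Lemma \ref{le:sound}. This gives a rational refutation whose summands have degree at most three.

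Apply Proposition \ref{pr:complete} with $t=n$ and $\theta_i=2^{-2^i}$. We obtain a functional $L$ with
\begin{equation}\label{eq:delta}
\log_2\delta=-2^n+O(n^2\log n).
\end{equation}
Suppose that $-1=\sum_l\lambda_lq_l^2+\sum_Ck_Cp_C$ holds on the cube, with summands of degree at most $2n$. Applying $L$ gives
\begin{equation}\label{eq:norm}
\sum_l\lambda_l\|q_l\|_1^2+\sum_C\|k_C\|_1\geq\delta^{-1}\geq2^{2^{n-1}}
\end{equation}
for large $n$. This proves (i).

\textit{(ii)} We use the standard combination of parity substitution and random restriction; see, e.g., \cite{BS09}. Replace each variable $\zeta$ of $\Phi_n$ by the parity of a pair of new variables $\zeta',\zeta''$. As polynomials,
\[
\zeta\mapsto\zeta'(1-\zeta'')+(1-\zeta')\zeta'',\qquad1-\zeta\mapsto\zeta'\zeta''+(1-\zeta')(1-\zeta'').
\]
Each $p_C$ becomes a sum of at most eight products of at most six literals. These products define the clauses of $\Psi_n$. The substitution turns the refutation from (i) into a rational refutation of $\Psi_n$ of degree six.

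Suppose that $\Psi_n$ has a refutation of bit size $\sigma<(4/3)^n$. It has at most $\sigma$ terms, and all its fractions are at most $2^\sigma$ in absolute value. View it as an identity on the cube. We may then discard the multiples of $\bool$ and assume that no variable occurs twice in a term.

Independently for each pair, choose one member uniformly and assign it a uniformly random bit. Replace the other member by $\zeta$ if the bit is $0$, and by $1-\zeta$ if it is $1$. Each clause polynomial of $\Psi_n$ becomes zero or a clause polynomial of $\Phi_n$. A term meeting $d$ pairs stays nonzero with probability at most $(3/4)^d$, and then has at most $d$ literals.

By the union bound, some outcome annihilates all terms meeting at least $n$ pairs. It leaves an identity $-1=\sum_l\lambda_lq_l^2+\sum_Ck_Cp_C$ for $\Phi_n$, valid on the cube. All $q_l$ and $k_C$ have degree below $n$, and
\[
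\sum_l\|q_l\|_1+\sum_C\|k_C\|_1\leq\sigma2^{\sigma+n}.
\]
The left side of \eqref{eq:norm} is therefore at most $2^{O(\sigma+n)}$. This is impossible for large $n$.
\end{proof}

\section{Complexity of relaxations 2: necessity of assumptions}\label{sec:gmp}

We first build hard instances that are strictly feasible. Take $B_1,\dots,B_d$ and $q$ from Lemma \ref{le:homog}. Let $x$ consist of a $\nu\times\nu$ matrix $U$ and scalars $\xi,\eta_0,\dots,\eta_q$. Put $f=-\Tr(UU^T)$ and $g_1=1-\|x\|^2$. Let $g_2,\dots,g_\ell$ be the quadratic forms
\[
\xi\eta_0-2\xi^2,\qquad\xi\eta_{i+1}-\eta_i^2\quad(0\leq i<q),\qquad\xi^2\pm\langle B_j,UU^T\rangle\quad(1\leq j\leq d).
\]

\begin{lemma}\label{le:gap}
There is a point at which $g_1,\dots,g_\ell$ are all positive. Moreover, the following hold.
\begin{enumerate}[(i)]
\item If the instance of \SDF{} is feasible, then $f=-1$ at some common zero of $g_1,\dots,g_\ell$.
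\item Let $L$ be a linear functional on $\R[x]_2$ that is nonnegative on squares and on every $g_l$, with $L(1)=1$. Then $L(f)\geq-1$. If the instance is infeasible, then $L(f)\geq-1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, take $U=0$ and $\eta_i=3^{3^i}\xi$ with $\xi>0$ small. For (i), take $\xi=\eta_i=0$ and $UU^T=Y$ with $Y$ as in Lemma \ref{le:homog}(i).

In (ii), the bound $L(f)\geq-1$ follows from $L(g_1)\geq0$. Put $a=L(\xi^2)$ and $e_i=L(\xi\eta_i)$. If $a>0$, then $e_0\geq2a$, and the Cauchy--Schwarz inequality gives $e_{i+1}\geq L(\eta_i^2)\geq e_i^2/a$. Hence
\[
2^{2^q}a\leq e_q\leq\tfrac12L(\xi^2+\eta_q^2)\leq\tfrac12.
\]
So $2^{2^q}a\leq1/2$ in all cases. The matrix $Y=L(UU^T)$ is positive semidefinite and satisfies $|\langle B_j,Y\rangle|\leq a$. If the instance is infeasible, Lemma \ref{le:homog}(ii) gives $\Tr Y\leq1/2$.
\end{proof}

\begin{theorem*}[Repetition of Theorem \ref{th:gmp}]
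Fix $t\geq2$, and consider instances satisfying Assumption \ref{hyp:main}.
\begin{enumerate}[(i)]
\item Under \textup{(B)}, \textup{(G)} and \textup{(R)}, the approximation problem is solvable in polynomial time.
\item Under only two of these conditions, whichever two, it is equivalent to \SDF{} under polynomial time Turing reductions. It is already \SDF-hard to distinguish $\primal_t=-1$ from $\primal_t\geq-1/2$.
\end{enumerate}
\end{theorem*}
\begin{proof}
For feasible $L$, the ball constraint gives $L(x^{2\omega})\leq b_1R^{|\omega|}$ for $|\omega|\leq t$, by induction. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:outer}
|L(x^\omega)|\leq b_1\max(1,R)^t\qquad(|\omega|\leq2t).
\end{equation}
Below, $\poly$ denotes a polynomial in the input size that depends only on $t$.

\textit{(i)} Let $I$ be the ideal generated by $\p$. By (G), $\langle\p\rangle_d=I\cap\R[x]_d$, and the standard monomials of degree at most $d$ form a basis of $\R[x]_d$ modulo this space \cite{CLO15}. We use the reduction of \cite[Appendix A.1]{HMS26}. A functional $L$ vanishing on $\langle\p\rangle_{2t}$ is described by its values on standard monomials. It is feasible exactly when $L(h_i)=b_i$ for all $i$ and $\mathcal M(L)\succeq0$. Here $\mathcal M(L)$ is block diagonal. Its blocks are the moment matrix and the localizing matrix of $R-\|x\|^2$, indexed by the standard monomials of degree at most $t$ and $t-1$ respectively. Gaussian elimination computes this description in polynomial time.

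Let $\mu_0$ be the counting measure on $X\subseteq\{0,1\}^n$. Since $I$ is real radical and $R-\|x\|^2>0$ on $X$, the matrix $\mathcal M(\mu_0)$ is positive definite. Its entries are rationals of polynomial bit size, so $\mathcal M(\mu_0)\succeq2^{-\poly}\mathrm{Id}$. With $h=(h_1,\dots,h_m)$, consider the linear program
\[
\max\Big\{\eta\ :\ \eta\sum_{x\in X}h(x)+\sum_{x\in X}\omega_xh(x)=b,\quad\eta\geq0,\ \omega_x\geq0\Big\}.
\]
Its value is finite because $h_1\equiv1$, and positive by (R). A basic optimal solution uses at most $m$ columns, each of polynomial bit size. Cramer's rule shows that the value is at least $2^{-\poly}$. The measure $\mu=\eta\mu_0+\sum_x\omega_x\delta_x$ given by an optimal solution is thus feasible and has $\mathcal M(\mu)\succeq2^{-\poly}\mathrm{Id}$.

Consequently, inside the affine space defined by $L(h_i)=b_i$, the feasible set contains a ball of radius $2^{-\poly}$. By \eqref{eq:outer}, it lies in a known ball of radius $2^{\poly}$. It also has a polynomial time separation oracle. The ellipsoid method \cite[Corollary 4.2.7]{GLS88} solves the weak optimization problem for such a set, without knowing the center of the inner ball. By convexity and the two radius bounds, a tolerance of $2^{-\poly}\varepsilon$ determines $\primal_t$ within $\varepsilon$.

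\textit{(ii)} Whether a feasible $L$ has $L(f)\leq\gamma$, for a rational $\gamma$, is an instance of \SDF. By \eqref{eq:outer}, binary search reduces the approximation problem to \SDF. We now give three reductions in the other direction. In each, feasible instances of \SDF{} give $\primal_t=-1$ and infeasible ones give $\primal_t\geq-1/2$.

\emph{Without \textup{(G)}.} Let $\Phi(F,N)$ be the formula from the proof of Theorem \ref{th:cnf}. Add a Boolean variable $x_0$, and set
\[
\p=\bool\cup\{x_0p_C\mid C\in\Phi(F,N)\},\qquad f=-x_0,\qquad m=1,\qquad b_1=1.
\]
Let $R$ be one more than the number of variables. The ball constraint is then redundant in \eqref{eq:rel}, since $R-\|x\|^2=1+\sum_i(1-x_i)^2$ on the cube. An ideal containing $\bool$ is the vanishing ideal of a subset of the cube, so it is real radical. Also $0\in X$, so $K=[0,\infty)$. Thus Assumption \ref{hyp:main}, (B) and (R) hold.

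Every feasible $L$ has $0\leq L(x_0)\leq1$. If the instance is feasible, extend the pseudo-expectation of Proposition \ref{pr:complete} by substituting $x_0=1$. This gives $\primal_t=-1$. Conversely, suppose that a feasible $L$ has $L(x_0)>0$, and put
\[
\Lambda(P)=L(x_0P(\Theta))/L(x_0).
\]
For affine $P$, we have $L(x_0P(\Theta)^2)=L((x_0P(\Theta))^2)\geq0$. By Lemma \ref{le:sound}, $\Lambda(F_j)=0$. So $\Lambda$ is a pseudo-solution, and the instance is feasible. Infeasible instances therefore give $\primal_t=0$.

\emph{Without \textup{(R)}.} Keep the same variables, $f$ and $R$, but take $\p=\bool$, which is a Gr\"obner basis. Impose the moment constraints $L(1)=1$ and $L(x_0p_C)=0$ for all $C$. The Dirac measure at $0$ shows that $b\in K$. The preceding argument applies unchanged, because Lemma \ref{le:sound} uses only constant multiples of the $p_C$.

\emph{Without \textup{(B)}.} Take $f,g_1,\dots,g_\ell$ from Lemma \ref{le:gap}. Add variables $\omega_1,\dots,\omega_\ell$, placed first in the lexicographic order, and set
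\[
\p=\{\omega_l^2-g_l(x)\mid l=1,\dots,\ell\},\qquad m=1,\qquad b_1=1.
\]
The leading monomials $\omega_l^2$ are pairwise coprime, so (G) holds \cite{CLO15}. The real zero set $X$ is nonempty, so (R) holds. On $X$ we have $\|x\|\leq1$, so $R=2+\sum_l\|g_l\|_1$ gives a strictly positive ball constraint.

It remains to check that the ideal is real radical. Modulo $\p$, any polynomial has the form $\sum_Tk_T(x)\prod_{l\in T}\omega_l$, with $T\subseteq\{1,\dots,\ell\}$. Suppose that it vanishes on $X$. Over the nonempty open set where all $g_l$ are positive, $X$ contains all $2^\ell$ points with $\omega_l=\pm\sqrt{g_l(x)}$. Hence every $k_T$ vanishes on this open set, and is zero.

Every feasible $L$ has $L(g_l)=L(\omega_l^2)\geq0$. The required gap now follows from Lemma \ref{le:gap}.
\end{proof}

\section{Applications of main results}\label{sec:apps}

\subsection{Stable sets and the theta number}

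The set $\p_\Gamma$ is a Gr\"obner basis. Indeed, the monomials divisible by none of its leading monomials correspond to the stable sets of $\Gamma$, and so do its zeros. Stable set relaxations therefore satisfy (B), (G) and (R).

\begin{theorem*}[Repetition of Theorem \ref{th:theta}]
Fix $t\geq1$. Given a graph $\Gamma$ and an integer $e$, deciding whether $\vartheta_t(\Gamma)\geq e$ is equivalent to \SDF{} under polynomial time many-one reductions.
\end{theorem*}
\begin{proof}
The pseudo-expectations form a compact set, so $\vartheta_t(\Gamma)\geq e$ is an instance of \SDF.

Conversely, take $F$ from Lemma \ref{le:small} and $N=4(3t+1)(J+1)$. Let $e$ be the number of local equations. We use the graph construction of \cite{FGLSS96}. The vertices of $\Gamma$ are the pairs $(E,\alpha)$, where $E$ is a local equation and $\alpha$ is a Boolean assignment to its variables with $E(\alpha)=0$. Two vertices are adjacent when their assignments disagree on a common variable.

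Write $\chi_{E,\alpha}$ for the variable of the vertex $(E,\alpha)$, and put $Y_E=\sum_\alpha\chi_{E,\alpha}$. The vertices belonging to $E$ form a clique. Hence every pseudo-expectation satisfies
\begin{equation}\label{eq:clique}
1-L(Y_E)=L\big((1-Y_E)^2\big)\geq0,
\end{equation}
and $\vartheta_t(\Gamma)\leq e$.

Suppose that the instance is feasible. Take a pseudo-expectation of order $3t$ for $\Phi(F,N)$, and compose it with the substitution $\chi_{E,\alpha}=\one_\alpha$. The elements of $\p_\Gamma$ become polynomials that vanish on the cube, and $1-Y_E$ becomes a sum of clause polynomials. We obtain a pseudo-expectation of order $t$ for $\p_\Gamma$ with value $e$.

Now suppose that some pseudo-expectation $L$ of order one has value $e$. Represent its moment matrix as the Gram matrix of vectors $\mathbf v_0$ and $\mathbf v_{E,\alpha}$, with $\mathbf v_0$ corresponding to the constant $1$. Adjacent vertices have orthogonal vectors. By \eqref{eq:clique}, $\sum_\alpha\mathbf v_{E,\alpha}=\mathbf v_0$ for every $E$. For a variable $\zeta$ of $E$, let
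\[
\mathbf w_{\zeta,E}=\sum_{\alpha:\ \alpha(\zeta)=1}\mathbf v_{E,\alpha}.
\]
If $\zeta$ occurs in $E$ and $E'$, possibly equal, then $\langle\mathbf w_{\zeta,E},\mathbf v_0-\mathbf w_{\zeta,E'}\rangle=0$. It follows that
\[
\|\mathbf w_{\zeta,E}\|^2=\langle\mathbf w_{\zeta,E},\mathbf w_{\zeta,E'}\rangle=\|\mathbf w_{\zeta,E'}\|^2.
\]
So $\mathbf w_\zeta=\mathbf w_{\zeta,E}$ does not depend on $E$.

The Gram matrix of $\mathbf v_0$ and the $\mathbf w_\zeta$ defines a functional $L'$ on $\R[x,y,z]_2$ that is nonnegative on squares, with $L'(1)=1$. For a quadratic polynomial $P$ in the variables of $E$, orthogonality gives $L'(P)=\sum_\alpha\|\mathbf v_{E,\alpha}\|^2P(\alpha)$. In particular, $L'(E)=0$. By the first statement of Lemma \ref{le:sound}, $P\mapsto L'(P(\Theta))$ is a pseudo-solution of $F$. The instance is therefore feasible.
\end{proof}

The same graphs show that polynomially many digits of the theta number do not determine whether it is an integer.

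\begin{corollary}\label{co:close}
For large $n$, there are graphs $\Gamma_n$ with $O(n^9)$ vertices and integers $e_n$ such that $0<e_n-\vartheta_1(\Gamma_n)\leq2^{-2^{n-1}}$.
\end{corollary}
\begin{proof}
Build $\Gamma_n$ and $e_n$ as above from the local equations of $\Phi_n$. The system of Example \ref{ex:squaring} has no pseudo-solution, so $\vartheta_1(\Gamma_n)<e_n$.

Let $L$ and $\delta$ be as in \eqref{eq:delta}. Let $\mathbb E$ be the uniform average over the cube, and let $D$ be the number of multilinear monomials of degree at most three. Expanding in the orthonormal products of the polynomials $1-2\zeta$ gives $\|P\|_1^2\leq27^2D\,\mathbb E(P^2)$ for multilinear $P$ of degree at most three. With $\eta=27^2D\delta$, the functional $(L+\eta\mathbb E)/(1+\eta)$ is therefore nonnegative on the squares of polynomials of degree at most three. Substituting $\chi_{E,\alpha}=\one_\alpha$ gives
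\[
\vartheta_1(\Gamma_n)\geq e_n\frac{1-8\delta}{1+\eta}\geq e_n-e_n(8\delta+\eta).
\]
Both $e_n$ and $D$ are polynomial in $n$, so \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Spheres and sets with nonempty interior}

Duality attainment is also established in \cite{HMS26} for sets with nonempty interior and for products of spheres. Both classes contain hard instances.

\begin{corollary}\label{co:sphere}
Fix $t\geq1$. For data of degree at most two, it is \SDF-hard to distinguish $\primal_t=-1$ from $\primal_t\geq-1/2$ in each of the following cases.
\begin{enumerate}[(i)]
\item There are no equations, $\g$ contains $1-\|x\|^2$, the set $X$ has nonempty interior, and the only moment constraint is $L(1)=1$.
\item $X$ is a unit sphere given by its usual equation, with dimension part of the input, $h_1\equiv1$, $b_1=1$, and $b\in\relint(K)$.
\end{enumerate}
\end{corollary}
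\begin{proof}
Part (i) follows from Lemma \ref{le:gap} with $\g=\{g_1,\dots,g_\ell\}$.

For (ii), use the same $f$ on the unit sphere in the variables $(x,\omega_2,\dots,\omega_\ell)$. Put $h_l=\omega_l^2-g_l$ and $b_l=0$ for $l\geq2$. A feasible $L$ has $L(g_l)\geq0$ for $l\geq2$, and $L(g_1)=L(\|\omega\|^2)\geq0$. Lemma \ref{le:gap} again gives the gap.

On the sphere, every $h_l$ agrees with a quadratic form. Hence $K$ is a linear image of the positive semidefinite cone, and positive definite matrices map into $\relint(K)$ \cite[Theorem 6.6]{Roc70}. Let $Z$ be the second moment matrix of the uniform measure on a small ball where $g_2,\dots,g_\ell$ are positive. Then $Z\succ0$. Append diagonal entries equal to the integrals of $g_2,\dots,g_\ell$, and scale the trace to one. The resulting positive definite matrix maps to $b$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

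Fixed order relaxations of 3-CNF formulas, and of the stable set problem, are as hard to solve exactly as arbitrary semidefinite programs. For the GMP, the hypotheses that give strict feasibility and duality attainment leave even constant accuracy equivalent to \SDF. Adding Boolean equations to these hypotheses makes approximation polynomial.

These are worst case results, and our formulas are highly structured. They say nothing about random formulas. We have not optimized the size $O(n^9)$ in Theorem \ref{th:bits}. The unrestricted degree bound in that theorem concerns products of literals, and does not cover certificates written as arithmetic circuits.

Two questions remain natural. The first is whether exact evaluation of the order one relaxation of the maximum cut problem is also complete for \SDF. Our reduction uses orthogonality constraints, which that relaxation lacks. The second is to determine, for each finite constraint language, the complexity of deciding whether a refutation of fixed degree exists.

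\appendix

\section{Algebraic results}\label{ap:sqrt}

We keep the notation of Subsection \ref{ssec:kernels}. The facts about symmetric groups used below can be found in \cite{Sag01}.

\begin{theorem*}[Repetition of Lemma \ref{le:sqrt}]
For every real $\rho\geq2k$ there is a symmetric kernel $c$ such that $c*_{\rho,\rho}c=\kappa_\rho$ and $|c|\leq1$.
\end{theorem*}

\begin{proof}
\emph{The algebra.}
Let $n\geq2k$ be an integer. A kernel defines a matrix indexed by the small matchings of the complete bipartite graph with $n$ rows and $n$ columns. This matrix determines the kernel, since two small matchings cover at most $2k$ rows and $2k$ columns. By \eqref{eq:count}, the operation $*_{n,n}$ is matrix multiplication.

Associativity of $*_{\rho,\rho}$ is a polynomial identity in $\rho$ that holds at all large integers, so it holds for every real $\rho$. For the same reason, the indicator of $S=S'$ is a unit. We can thus evaluate real polynomials at a kernel. The powers of $\kappa_\rho$ have entries that are rational functions of $\rho$ without poles in $[2k,\infty)$. They are symmetric at large integers, and hence on this whole interval.

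\emph{The spectrum at integers.}
Let $Z$ be the matrix whose rows are indexed by small matchings $S$ and whose columns are indexed by permutations $\sigma\in\mathfrak S_n$. Its entry is $1$ if the graph of $\sigma$ contains $S$, and $0$ otherwise. The matrix of $\kappa_n$ is $ZZ^T/n!$. It has the same nonzero eigenvalues as $Z^TZ/n!$, whose $(\sigma,\sigma')$ entry is $\phi(\sigma^{-1}\sigma')/n!$, where
\[
\phi(\sigma)=\sum_{j=0}^k\binom{\fix(\sigma)}{j}
\]
and $\fix$ counts fixed points.

The function $j!\binom{\fix}{j}$ is the permutation character on injective $j$-tuples. By Young's rule, its constituents are the irreducible characters $\chi_{(n-|\tau|,\tau)}$, where $\tau$ is a partition of size at most $j$. Since $n\geq2j$, the multiplicity is $\binom{j}{|\tau|}f^\tau$, with $f^\tau$ the number of standard tableaux of shape $\tau$. Therefore
\[
\phi=\sum_{|\tau|\leq k}a_\tau\chi_{(n-|\tau|,\tau)},\qquad a_\tau=f^\tau\sum_{j=|\tau|}^k\frac1{j!}\binom{j}{|\tau|}>0.
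\]
The numbers $a_\tau$ do not depend on $n$. By the hook length formula, $\chi_{(n-|\tau|,\tau)}$ has degree $d_\tau(n)$, where
\[
d_\tau(\rho)=f^\tau\binom{\rho}{|\tau|}\prod_{i=1}^{\tau_1}\frac{\rho-|\tau|-i+1}{\rho-|\tau|-i+1+\tau'_i}
\]
and $\tau'$ is the conjugate partition. This rational function is finite and positive for all real $\rho\geq2k$.

For irreducible characters $\chi$, the matrices with entries $\chi(1)\chi(\sigma^{-1}\sigma')/n!$ are mutually orthogonal projections. So the nonzero eigenvalues of $\kappa_n$ are the numbers $a_\tau/d_\tau(n)$.

\emph{Interpolation.}
Put
\[
\psi_\rho(z)=z\prod_{|\tau|\leq k}\Big(z-\frac{a_\tau}{d_\tau(\rho)}\Big).
\]
The matrix of $\kappa_n$ is symmetric, so $\psi_n(\kappa_n)=0$ for every integer $n\geq2k$. The entries of $\psi_\rho(\kappa_\rho)$, computed with $*_{\rho,\rho}$, are rational in $\rho$ and have no poles in $[2k,\infty)$. They therefore vanish for all real $\rho\geq2k$.

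Fix such a $\rho$. Zero is a simple root of $\psi_\rho$, and its other roots are positive. By Hermite interpolation, there is a real polynomial $\varphi$ with $\varphi(0)=0$ that agrees with $\sqrt z$ at each positive root, up to the multiplicity of that root. Then $\psi_\rho$ divides $\varphi(z)^2-z$. The kernel $c=\varphi(\kappa_\rho)$ is symmetric and satisfies $c*_{\rho,\rho}c=\kappa_\rho$.

\emph{The bound.}
Evaluate \eqref{eq:star} with $a=a'=c$, $S'=S$ and $\rho'=\rho$. Each $\gamma_{l,l'}$ is a sum of squares $c(S,T)^2$. By invariance, every value $c(S,T)^2$ occurs in one of these sums. Since $\rho-|S|\geq k$, all the binomial coefficients are at least one. Hence $c(S,T)^2\leq\kappa_\rho(S,S)\leq1$.
\end{proof}

\end{document}
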